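# Learning automata for the minimum weight connected dominating set: counterexamples and short proofs of two corrected convergence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Akbari Torkestani and Meybodi (Information Sciences, 2012) states that, for a small learning rate, their Algorithm 1 converges with probability close to one to the connected dominating set of minimum expected weight. We show that this statement is false, so it has no proof at full strength. With the printed threshold and uniform initial probabilities, it fails for suitable weights on every connected graph with at least two vertices. We give short proofs of two corrected versions, both assuming finite expected weights and a unique optimum. In the first, the average defining the threshold is replaced by a minimum, and the conclusion holds on every connected graph. In the second, the algorithm is unchanged, and a uniform version of a reward gap that the original proof takes for granted is made a hypothesis.

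*Keywords:* Connected dominating set; Stochastic graph; Learning automata; Convergence

## 1. Introduction

A connected dominating set (CDS) of a graph is a set of vertices that induces a connected subgraph and contains a neighbor of every vertex outside it. Such sets serve as routing backbones in wireless networks. When vertex costs are random and their distributions are unknown, the cheapest backbone has to be learned from samples.

Akbari Torkestani and Meybodi [1] proposed six algorithms for this task. Their Algorithm 1 places a learning automaton at each vertex and reinforces a sampled CDS when its average weight does not exceed a dynamic threshold. Let $a$ be the learning rate, and let $q^*(k)$ be the probability of drawing the optimal CDS after stage $k$. Their Theorem 1 asserts that for every $\varepsilon>0$ there is an $a^*\in(0,1)$ such that

$$\operatorname{Prob}\Big[\lim_{k\to\infty}q^*(k)=1\Big]\ge 1-\varepsilon\qquad\text{for all }a\in(0,a^*).\tag{1}$$

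Their argument uses exponential super-regular functions, a method developed for a single automaton by Norman [9] and by Lakshmivarahan and Thathachar [5]. Lamberton et al. [6] gave another proof for two actions in a stationary environment, with a failure bound of order $a$. Oyarzun and Ruf [10] treated more general processes under a lower bound on the relative drift. All these results require the best action to have an advantage. For teams of automata, Sastry et al. [12] related the stable limit points to Nash equilibria, which need not be globally optimal.

A second line of work reinforces only the solution that currently looks best. Gutjahr [3] and Stützle and Dorigo [13] proved convergence results for ant algorithms of this kind with deterministic costs. Rajaraman and Sastry [11] analyzed the pursuit automaton by first showing that every action is sampled many times. Martin and Tilak [7] pointed out that such arguments need the estimates to be correctly ordered at all later times simultaneously.

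The aim of this paper was a simpler proof of (1). **For Algorithm 1 as published, (1) is false.** An average threshold rewards suboptimal sets as reliably as the optimal one, and a small learning rate does not cure this. We have not found this failure recorded in the literature. Assuming finite expected weights, a unique optimum and uniform initial probabilities, we prove the following.

- If the threshold is the minimum of the observed averages, (1) holds on every connected graph (Theorem 1). The proof uses the strong law of large numbers and the Borel–Cantelli lemma. Its plan comes from the second line of work above.
- For the unchanged algorithm, (1) holds under a uniform reward gap at each vertex (Theorem 2 and Corollary 1). The exponential function is Norman's idea. An explicit choice of its base reduces the calculation to one use of convexity.
- Without such a change or hypothesis, (1) fails. For the printed threshold it fails, with suitable weights, on every connected graph with at least three vertices (Theorem 3). On a single edge it fails for both readings of the threshold, with an error bound that is independent of the learning rate (Theorem 4).

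Section 2 gives the background, and Section 3 describes the algorithm. Section 4 proves the convergence results, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Stochastic graphs and learning automata

### 2.1. Stochastic graphs

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices. Each vertex has a nonnegative random weight with finite mean. Let $\Omega$ be the family of CDSs. Every superset of a CDS is a CDS, and $|\Omega|<2^n$. Write $\mu(\omega)$ for the expected total weight of $\omega$. Throughout, $\mu$ has a unique minimizer $\omega^*\in\Omega$, as (1) presupposes.

Weights are sampled afresh at each stage. Equivalently, each $\omega$ has its own sequence $X_{\omega,1},X_{\omega,2},\dots$ of independent copies of its total weight, and its $j$th construction reveals $X_{\omega,j}$. These sequences are independent of each other and of the random numbers used by the automata. Let $\bar X_{\omega,j}$ be the average of the first $j$ terms.

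### 2.2. Learning automata

The automaton at $v$ joins a set $S$ with probability $p_v$ and stays out otherwise. It follows the linear reward-inaction scheme with rate $a\in(0,1)$. If $S$ is rewarded, then

$$p_v\leftarrow(1-a)p_v+a\,\mathbf 1[v\in S]\qquad(v\in V).\tag{2}$$

Otherwise nothing changes. Thus $p_v$ moves by at most $a$ per stage.

### 2.3. Standard probabilistic facts

Besides the strong law, we use the following facts. The first two are in [14].

- *Conditional Borel–Cantelli lemma.* If $A_k\in\mathcal F_k$ for a filtration $(\mathcal F_k)$, then infinitely many $A_k$ occur almost surely on the event $\sum_k\operatorname{Prob}[A_{k+1}\mid\mathcal F_k]=\infty$.
- *Nonnegative supermartingales.* Such a process $(Y_k)$ converges almost surely, and $\operatorname{Prob}[\sup_kY_k\ge c]\le E[Y_0]/c$ for $c>0$.
- *Harris's inequality* [4], used only for Theorem 3. If a random subset $S$ of a finite set includes its elements independently, $f$ is decreasing, and $U$ is an increasing event of positive probability, then $E[f(S)\mid U]\le E[f(S)]$.

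## 3. The CDS formation algorithm

As in [1], the initial threshold is $T_0=n$. The initial probabilities are not specified there, and we make the usual choice $p_v(0)=1/2$. Since (1) concerns $k\to\infty$, the stopping test is omitted. Stage $k\ge1$ has three steps.

**Step 1. CDS formation.** The automata choose independently. The draw is repeated until the chosen vertices form a CDS $\omega$.

**Step 2. Comparison and update.** The weight of $\omega$ is sampled. If the updated average weight of $\omega$ is at most $T_{k-1}$, then $\omega$ is rewarded according to (2).

**Step 3. New threshold.** Let $\Omega_k$ be the family of CDSs constructed so far. Let $N_\omega(k)$ count the constructions of $\omega$, and let $m_\omega(k)=\bar X_{\omega,N_\omega(k)}$. We consider three rules:

$$T_k=\frac1{|\Omega_k|}\sum_{\omega\in\Omega_k}m_\omega(k),\tag{3a}$$

$$T_k=\frac1k\sum_{\omega\in\Omega_k}N_\omega(k)\,m_\omega(k),\tag{3b}$$

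$$T_k=\min_{\omega\in\Omega_k}m_\omega(k).\tag{3c}$$

Rule (3a) is Eq. (6) of [1]. The wording there can also be read as counting repetitions. This gives (3b), the running average used in [8]. Rule (3c) is our correction.

Let $\mathcal F_k$ be the history through stage $k$, and put

$$q_\omega(k)=\prod_{v\in\omega}p_v(k)\prod_{v\notin\omega}(1-p_v(k)),\qquad Z(k)=\sum_{\omega\in\Omega}q_\omega(k).$$

Given $\mathcal F_k$, stage $k+1$ constructs $\omega$ with probability $q_\omega(k)/Z(k)\ge q_\omega(k)$.

Call the action of $v$ *correct* if it agrees with $\omega^*$, and let $x_v(k)$ be its probability. Following Eq. (10) of [1], set $q^*(k)=q_{\omega^*}(k)=\prod_vx_v(k)$.

Our results also hold with $q^*/Z$ in place of $q^*$. For the positive results this follows from $q^*\le q^*/Z\le1$. The counterexamples bound the probability that $p_v(k)\to0$ for all $v\notin\omega^*$. This event is necessary for either quantity to tend to one, because $\omega^*\cup\{v\}$ is a CDS and $q_{\omega^*\cup\{v\}}/q^*=p_v/(1-p_v)$.

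## 4. Convergence results

We first prove (1) for the corrected threshold. We then relate the learning rate to the error probability for all three thresholds, under a reward gap.

**Theorem 1.** *Use rule (3c) on a connected stochastic graph with finite expected weights and a unique optimal CDS. Then for every $\varepsilon>0$ there is an $a^*\in(0,1)$ for which (1) holds.*

The idea is that a small learning rate leaves time to sample every CDS often. After that, only $\omega^*$ is rewarded. The following lemma supplies the first step.

**Lemma 1.** *For every integer $N\ge1$ and every $\eta>0$ there is a $K$ with the following property. Under any of the three rules, if $a\le1/(4K)$, then with probability at least $1-\eta$ every CDS is constructed at least $N$ times in the first $K$ stages.*

**Proof.** Choose an integer $M\ge1$ with $N2^n(1-4^{-n})^M\le\eta$, and let $K=NM$. Up to stage $K$, every $p_v$ lies in $[1/4,3/4]$. So each CDS has conditional probability at least $4^{-n}$ at each of these stages. Divide the stages into $N$ blocks of length $M$. The probability that some block misses some CDS is at most $N2^n(1-4^{-n})^M$. □

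**Proof of Theorem 1.** Choose $t$ with $\mu(\omega^*)<t<\mu(\omega)$ for all $\omega\ne\omega^*$. By the strong law there is an $N$, independent of $a$, such that with probability at least $1-\varepsilon/2$,

$$\bar X_{\omega^*,j}<t<\bar X_{\omega,j}\qquad\text{for all }j\ge N\text{ and all }\omega\ne\omega^*.\tag{4}$$

Take $K$ from Lemma 1 with $\eta=\varepsilon/2$, and let $a<a^*=1/(4K)$. With probability at least $1-\varepsilon$, both (4) and the event of the lemma hold. We show that $q^*(k)\to1$ almost surely on this intersection.

For $k\ge K$, (4) gives $T_k=m_{\omega^*}(k)<t$. Hence no CDS other than $\omega^*$ is rewarded after stage $K$. It follows that $q^*(k)\ge q^*(K)>0$ for $k\ge K$. By the conditional Borel–Cantelli lemma, $\omega^*$ is constructed infinitely often.

Write $X_j=X_{\omega^*,j}$. After stage $K$, the $(j+1)$st construction of $\omega^*$ is rewarded exactly when $\bar X_{j+1}\le\bar X_j$, that is, when $X_{j+1}\le\bar X_j$. Almost surely this happens for infinitely many $j$. This is clear if $X_1$ is constant. Otherwise choose $s<E[X_1]$ with $\operatorname{Prob}[X_1<s]>0$. Then $X_{j+1}<s$ infinitely often, while $\bar X_j>s$ eventually.

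Each of these rewards multiplies every $1-x_v$ by $1-a$, and there are no other changes. Therefore $q^*(k)\to1$. □

We now turn to the unchanged algorithm. Consider the first draw of stage $k+1$. Let $d_v^+(k)$ be the probability that it is a CDS and is rewarded, given $\mathcal F_k$ and given that $v$ acts correctly. Define $d_v^-(k)$ in the same way for the incorrect action.

The proof of Lemma 3 in [1] asserts, without deriving it from the algorithm, that the correct action has a strictly smaller limiting penalty probability. We make such an advantage explicit through the event

$$H(K,\delta)=\big\{d_v^+(k)\ge d_v^-(k)+\delta\ \text{ for all }v\in V\text{ and all }k\ge K\big\}.$$

**Theorem 2.** *In the setting of Sections 2 and 3, under any of the three rules, for all $a,\delta\in(0,1)$ and all integers $K\ge0$,*

$$\operatorname{Prob}[q^*(k)\to1]\ \ge\ \operatorname{Prob}[H(K,\delta)]-n(1-\delta)^{1/(2a)-K}.$$

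**Proof.** Fix $v$, and put $\theta=1-\delta$ and $Y_k=\theta^{x_v(k)/a}$. Let $\sigma$ be the first $k\ge K$ at which an inequality defining $H(K,\delta)$ fails. This is a stopping time, and $H(K,\delta)=\{\sigma=\infty\}$.

Let $K\le k<\sigma$, and drop $v$ and $k$ from the notation. Then $d^-\le d^+-\delta\le\theta d^+$. At the next stage, $x$ rises by $a(1-x)$ with probability $xd^+/Z$, falls by $ax$ with probability $(1-x)d^-/Z$, and otherwise stays fixed. Convexity gives $b^s-1\le s(b-1)$ for $b>0$ and $s\in[0,1]$. Applying this with $b=\theta$ and $b=\theta^{-1}$ yields

$$
\begin{aligned}
Z\cdot E\Big[\frac{Y_{k+1}}{Y_k}-1\,\Big|\,\mathcal F_k\Big]
&=xd^+(\theta^{1-x}-1)+(1-x)d^-(\theta^{-x}-1)\\
&\le x(1-x)(\theta^{-1}-1)(d^--\theta d^+)\le0.
\end{aligned}
$$

Thus $(Y_{k\wedge\sigma})_{k\ge K}$ is a nonnegative supermartingale, and $x_v(k)$ converges almost surely on $H(K,\delta)$.

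On this event an upward step has conditional probability at least $\delta x$ and size $a(1-x)$. The conditional Borel–Cantelli lemma therefore excludes a limit in $(0,1)$. A limit of $0$ forces $Y_{k\wedge\sigma}\to1$. This has probability at most $E[Y_K]\le\theta^{1/(2a)-K}$, since $x_v(K)\ge1/2-Ka$. A union bound over $v$ finishes the proof. □

**Corollary 1.** *Let $\varepsilon\in(0,1)$. Suppose there are $K\ge0$ and $\delta,a_0\in(0,1)$ such that $\operatorname{Prob}[H(K,\delta)]\ge1-\varepsilon/2$ for all $a<a_0$. Then (1) holds with*

$$a^*=\min\Big\{a_0,\ \big(2K+2\delta^{-1}\ln(2n/\varepsilon)\big)^{-1}\Big\}.$$

**Proof.** Use $1-\delta\le e^{-\delta}$ in Theorem 2. □

The hypothesis can hold under rule (3a). On a single edge with constant weights $1$ and $3$, the threshold is $8/3$ once all three CDSs have appeared, so only the optimum is rewarded from then on. Lemma 1 then gives the hypothesis with $\delta=1/4$.

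## 5. Counterexamples

The first result shows that, under the printed rule, the limiting success probability can be exponentially small in the number of vertices.

**Theorem 3.** *Let $G$ have $n\ge3$ vertices and a spanning tree with $\ell$ leaves. There are positive constant weights, with a unique optimal CDS, for which rule (3a) with uniform initial probabilities gives*

$$\limsup_{a\to0}\ \operatorname{Prob}[q^*(k)\to1]\le2^{1-\ell}\le\tfrac12.$$

**Proof.** Number the vertices $v_1,\dots,v_n$ with the leaves last. Give $v_i$ weight $2^i$ for $i<n$, and give $y=v_n$ weight $4^n$. Distinct sets have distinct weights, so the optimum is unique. The non-leaves form a CDS that is lighter than any single leaf. Hence $\omega^*$ contains no leaf.

Let $r=|\Omega|<2^n$, and let $\tau$ be the average weight over $\Omega$. Some CDS contains $y$ and some CDS does not. The vertices other than $y$ have total weight less than $2^n$. Therefore

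$$2^n<4^n/r\le\tau<(1-1/r)4^n+2^n<4^n.$$

Fix $\eta>0$ and take $K$ from Lemma 1 with $N=1$. Let $a\le1/(4K)$, and let $B\in\mathcal F_K$ be the event of that lemma. On $B$ we have $T_k=\tau$ for all $k\ge K$. From then on, a CDS is rewarded exactly when it avoids $y$.

Let $L$ be the set of leaves other than $y$, and put $R_k=\prod_{v\in L}(1-p_v(k))$. Rewarding $S$ changes $R_k$ to

$$f(S)=\prod_{v\in L}\big((1-a)(1-p_v(k))+a\,\mathbf 1[v\notin S]\big).$$

The function $f$ is decreasing. Its mean is $R_k$ under the product law on subsets of $V\setminus\{y\}$ with probabilities $p_v(k)$. Given a reward, $S$ has this law conditioned on the increasing event that $S$ is a CDS. By Harris's inequality, $(R_k\mathbf 1_B)_{k\ge K}$ is a supermartingale.

Convergence to $\omega^*$ requires $R_k\to1$, and

$$\operatorname{Prob}[R_k\to1]\le\eta+E[R_K]\le\eta+(1/2+Ka)^{\ell-1}.$$

Let $a\to0$ and then $\eta\to0$. □

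All the weight comparisons in this proof are strict. It therefore also applies to random weights confined to small enough intervals around the given values. The mechanism is known as genetic drift in estimation-of-distribution algorithms; see Doerr and Zheng [2].

The example also locates the error in [1]. The argument after Eq. (19) there needs the optimal CDS to have a strictly larger limiting reward probability than every other CDS. Here every CDS avoiding $y$ is rewarded with certainty once all CDSs have appeared.

The next result covers both readings of the threshold and every learning rate.

**Theorem 4.** *Let $G$ be a single edge $uv$, where $u$ has constant weight $11$ and $v$ has constant weight $12$. Under rule (3a) or (3b) with uniform initial probabilities,*

$$\operatorname{Prob}[q^*(k)\to1]\le35/36\qquad\text{for every }a\in(0,1).$$

**Proof.** The CDSs are $\omega^*=\{u\}$, $\{v\}$ and the pair $\{u,v\}$. Let $A$ be the event that stage 1 constructs the pair and stage 2 constructs a singleton. The pair is not rewarded at stage 1, since $23>T_0=2$. Hence $\operatorname{Prob}[A]=\frac13\cdot\frac23=\frac29$. We condition on $A$ from now on.

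Consider a comparison process that rewards every singleton and never rewards the pair. It preserves $p_u+p_v=1$. Write $p=p_u$. After stage 2, it constructs $\{u\}$, $\{u,v\}$ and $\{v\}$ with probabilities proportional to

$$p^2,\qquad p(1-p),\qquad(1-p)^2.$$

Put $D_k=N_{\{u\}}(k)-11N_{\{u,v\}}(k)$. For $k\ge2$, rule (3a) gives $T_k\in\{17,\,35/2,\,46/3\}$, and rule (3b) gives $T_k=12-D_k/k<23$. In both cases $12<T_k<23$ whenever $D_k<0$. Also $T_1=23$, so the singleton at stage 2 is rewarded. Run with the same random numbers, the algorithm and the comparison process therefore coincide forever if $D_k<0$ for all $k\ge2$.

In the comparison process, let $\rho$ be the first stage at which $p\ge3/4$. By symmetry, $p$ first leaves $(1/4,3/4)$ upward or downward with the same probability $\beta\le1/2$. After stage 2, its drift is a positive multiple of $p(1-p)(2p-1)$, which is nonpositive for $p\le1/2$. So after a downward exit, $p$ stopped on entering $[1/2,1]$ is a supermartingale starting at or below $1/4$. It enters that interval with probability at most $1/2$. Thus

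$$\operatorname{Prob}[\rho<\infty\mid A]\le\beta+\beta/2\le3/4.$$

For $2\le k<\rho$, the next set is at most three times as likely to be $\{u\}$ as to be the pair. Since

$$3\big(\tfrac54-1\big)+\big((\tfrac45)^{11}-1\big)<0,$$

the process $(5/4)^{D_{k\wedge\rho}}$, $k\ge2$, is a supermartingale. As $D_2\le-10$, the probability that $D_{k\wedge\rho}\ge0$ for some $k\ge2$ is at most $(4/5)^{10}<1/8$.

Consequently, with conditional probability at least $1-\frac34-\frac18=\frac18$, we have both $\rho=\infty$ and $D_k<0$ for all $k\ge2$. On this event the algorithm itself has $p_v(k)>1/4$ for every $k$. Its failure probability is therefore at least $\frac29\cdot\frac18=\frac1{36}$. □

The pseudocode in Fig. 3 of [1] uses a strict comparison, and it does not clear the chosen set between rejected draws. Neither detail affects Theorem 4. No tie occurs on the event used in the proof, and the only rejected draw on a single edge is the empty set.

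## 6. Conclusion

The main theorem of [1] is false as stated, under either reading of its threshold. For finite expected weights and a unique optimum, we recovered its conclusion in two ways. Replacing the average in the threshold by a minimum gives convergence on every connected graph. Keeping the algorithm and assuming a uniform reward gap gives an explicit learning rate. Neither proof uses a lemma of [1].

These are convergence results only. The learning rate obtained in Theorem 1 is exponentially small in $n$, and we make no claim about sampling efficiency, about Algorithms 2–6 of [1], or about the instances simulated there.
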